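# Sharp lower bounds for conjugate gradient methods with variable restart lengths on quadratics, from almost every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accelerated conjugate gradient method NACG of Chen, Cao and Yang restarts according to the sign of its line search error. This leads us to ask how fast conjugate gradients can converge when the restart times are chosen freely. We consider strictly convex quadratics in $n$ variables with distinct eigenvalues, in exact arithmetic, with at most $m<n$ steps between restarts. For almost every starting point, every restart schedule leaves a relative error of at least $\exp(-Ck^3)$ after $k$ iterations, and at least $\exp(-Ck^2)$ if $m<n/2$. For $7\le m<n$ these exponents are attained on a specially constructed quadratic, from almost every point of an open cone, by schedules that depend on the starting point and on $k$. Hence the threshold $n/2$ is also sharp in this range. The results carry over to the best $k$-step contraction of NACG with the same bound $m$, in the limit as the starting point approaches the minimizer, on uniformly convex $C^3$ functions with distinct Hessian eigenvalues and a nonzero cubic term there.

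**Keywords:** Conjugate gradient; Restart; Superlinear convergence; Lower bound; Unconstrained optimization

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

with $f$ smooth and uniformly convex. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method searches along a direction $d_k$, commonly for a step $\alpha_k$ satisfying the Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\rho\alpha_kg_k^{\mathrm T}d_k,\qquad \nabla f(x_k+\alpha_kd_k)^{\mathrm T}d_k\ge\sigma g_k^{\mathrm T}d_k. \tag{2}$$

We take $0<\rho<1/2$ and $\rho\le\sigma<1$ throughout.

Chen, Cao and Yang [5] combined a three-term direction with Andrei's acceleration step [2], and named superlinear convergence as a goal for later work. Their method, NACG, restarts unless $0<s_k^{\mathrm T}g_{k+1}/y_k^{\mathrm T}g_{k+1}<2$. On a quadratic the accelerated step is exact, so NACG always restarts and coincides with steepest descent. When a cubic term is present, we shall see that the line search can switch each restart on or off near the minimizer. The best local behavior of NACG is therefore that of the best restart schedule for CG on the quadratic model

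$$q(x)=\tfrac12x^{\mathrm T}Ax,\qquad A=\operatorname{diag}(\lambda_1,\dots,\lambda_n).$$

A *cycle of length* $\ell$ consists of $\ell$ CG steps with exact line search, starting along the negative gradient. A *schedule* is a sequence of cycle lengths. A cycle of length $n$ minimizes $q$ [12], which underlies Cohen's theorem on $n$-step quadratic convergence [6]. We ask what shorter cycles can achieve, and define

$$E_m(k;v)=\min\frac{q(x_k)}{q(v)},\qquad x_0=v, \tag{3}$$

where the minimum is over all schedules with total length $k$ and cycle lengths at most $m<n$. A lower bound for (3) applies to every restart rule with such cycles, even one that knows $A$ and $v$.

For a fixed cycle length, Forsythe [9], extending Akaike [1], proved that a nonterminating run converges at best linearly. Vecharynski and Langou [14] obtained a related result for GMRES. The recent resolution of Forsythe's conjecture [7] also concerns fixed lengths. Varying the length is a known practical device [3], to which these theorems do not apply.

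The closest work in technique concerns gradient methods that reuse step sizes. Dai and Fletcher [8] predicted thresholds for superlinear convergence from a simplified model with widely separated gradient components. Gu [10, 11] proved doubly exponential convergence almost everywhere when steepest descent or Ritz steps are reused often enough, using volume estimates in logarithmic coordinates. We use both ideas, here to bound the error from below over all schedules.

Our results, for $A$ with distinct eigenvalues, are as follows.

- For every such $A$ and almost every $v$, $-\log E_m(k;v)$ is $O(k^3)$ if $m<n$, and $O(k^2)$ if $m<n/2$ (Theorem 3.1). In particular, no such schedule has R-order greater than one.
- For each $n\ge8$ there is an $A$ such that, for almost every $v$ in an open cone and all $m\ge7$ (Theorem 4.1),

$$-\log E_m(k;v)=\begin{cases}\Theta(k^2),&m<n/2,\\ \Theta(k^3),&n/2\le m<n.\end{cases} \tag{4}$$

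- For $n\ge7$ and $m=n-1$, on a similar example, a single infinite schedule attains the exponent three (Theorem 4.2).

Section 2 connects NACG with (3). Section 3 proves the lower bounds, Sect. 4 constructs the examples, and Sect. 5 concludes.

## 2 The NACG method and its restart schedules

We restate the method of [5] without its stopping test. In Step 3.2 of that paper we read $y_z$ for $y_k$, which is not yet defined at that point.

**Algorithm 1 (NACG)**

Step 0. Given $x_0$, put $d_0=-g_0$ and $k=0$.

Step 1. Find $\alpha_k$ satisfying (2).

Step 2. With $\varphi(\alpha)=f(x_k+\alpha d_k)$, put $\bar\alpha_k=-\alpha_k\varphi'(0)/(\varphi'(\alpha_k)-\varphi'(0))$ and $x_{k+1}=x_k+\bar\alpha_kd_k$.

Step 3. Let $\omega_k=s_k^{\mathrm T}g_{k+1}/y_k^{\mathrm T}g_{k+1}$. If $0<\omega_k<2$, put

$$d_{k+1}=-g_{k+1}+(1-\omega_k)\left[\frac{y_k^{\mathrm T}g_{k+1}}{y_k^{\mathrm T}s_k}s_k+\frac{s_k^{\mathrm T}g_{k+1}}{y_k^{\mathrm T}s_k}\Big(y_k-\frac{\|y_k\|^2}{y_k^{\mathrm T}s_k}s_k\Big)\right].$$

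Otherwise restart with $d_{k+1}=-g_{k+1}$. Increase $k$ and return to Step 1.

The first assumption below is in force throughout. The second is needed only for statements about NACG.

**Assumption (i)** The numbers $\lambda_1,\dots,\lambda_n$ are positive and distinct, and $n\ge2$.

**Assumption (ii)** The function $f\in C^3(\mathbb R^n)$ is uniformly convex, with $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)=A$. The form $T(d)=D^3f(0)[d,d,d]$ is not identically zero.

We call the $\lambda_i$ *nodes*, and the squared components $w_i$ of a gradient its *weights*. Let $p_\ell^w$ be the monic orthogonal polynomial of degree $\ell$ for the measure $\sum_iw_i\delta_{\lambda_i}$. A cycle of length $\ell$ sends $g$ to $p_\ell^w(A)g/p_\ell^w(0)$ [9, 12]. Define

$$F_\ell(w)_i=w_i\,p_\ell^w(\lambda_i)^2,$$

and let $F_W$ be the composition of these maps along a schedule $W$. They are homogeneous of degree one, and the zeros of $p_\ell^w$ lie between the extreme nodes. Hence, if $W$ has total length $k$ and $w$ is the initial weight vector,

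$$\log q(x_k)=\max_i\log(F_Ww)_i+O(k). \tag{5}$$

Put $u=\log w$ componentwise and $\Phi_\ell(u)=\log F_\ell(e^u)$. Null sets of $u$ correspond to null sets of starting points.

Heine's formula [13, Sect. 2.2] states that

$$p_\ell^w(\lambda)=\frac{\sum_{|S|=\ell}V_Sw_S\prod_{j\in S}(\lambda-\lambda_j)}{\sum_{|S|=\ell}V_Sw_S}, \tag{6}$$

where $w_S=\prod_{j\in S}w_j$ and $V_S>0$ is the squared Vandermonde determinant of the nodes in $S$. For $\ell<n$ the numerator at each $\lambda_i$ is a nonzero polynomial in $w$. Thus $\Phi_\ell$ is smooth on an open set of full measure.

The next lemma is, in substance, Gu's volume estimate [10, 11] in the case of no reuse. We include a short proof.

**Lemma 2.1** *For $1\le\ell<n$ and measurable $Z\subset\mathbb R^n$, Lebesgue measure satisfies $|\Phi_\ell^{-1}(Z)|\le2^n|Z|$.*

*Proof* Regard $p=p_\ell^w$ and a variation $\dot u$ as functions on the nodes. Let $\Pi$ be the orthogonal projection of $L^2(w)$ onto the polynomials of degree less than $\ell$. Differentiating the orthogonality relations gives $\dot p=-\Pi(p\dot u)$. Therefore

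$$p\cdot D\Phi_\ell(u)\dot u=p\dot u+2\dot p=(I-2\Pi)(p\dot u),$$

and $|\det D\Phi_\ell|=1$.

Suppose that two weight vectors have the same positive image $w'$, and that their polynomials $p,\tilde p$ have the same sign at every node. Test both orthogonality relations against $p-\tilde p$ and subtract. This gives

$$\sum_iw_i'\,\frac{(p-\tilde p)^2}{p\tilde p}(\lambda_i)=0.$$

So $p=\tilde p$, and the two vectors coincide. There are at most $2^n$ sign patterns, and the change of variables formula finishes the proof. □

Let $\mathcal E_m(k;x_0)$ be the infimum of $f(x_k)/f(x_0)$ over those runs of Algorithm 1 whose restarts divide the first $k$ iterations into blocks of length at most $m$.

**Theorem 2.1** *Suppose that Assumptions (i) and (ii) hold. For almost every $v$, all $m<n$ and all $k\ge1$,*

$$\lim_{\varepsilon\downarrow0}\mathcal E_m(k;\varepsilon v)=E_m(k;v).$$

*Proof* By Lemma 2.1, for almost every $v$ the weights are positive at each restart of each schedule with lengths below $n$. In particular, no gradient vanishes.

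Consider a cycle that starts with gradient $g$ and weights $w$, and put $\hat w_i=\lambda_iw_i$. By conjugacy, its search direction $d$ after $j$ steps is a nonzero multiple of $p_j^{\hat w}(A)g$. So $(\lambda_id_i^2)_i$ is proportional to $F_j(\hat w)$, where $F_0$ is the identity. The set $\{(\lambda_id_i^2)_i:T(d)=0\}$ is a null cone. By Lemma 2.1 again, for almost every $v$ all search directions of all these schedules satisfy $T(d)\ne0$. Fix such a $v$.

Runs on $f$ from $\varepsilon v$ are rescaled runs on $f_\varepsilon(x)=\varepsilon^{-2}f(\varepsilon x)$ from $v$. On compact sets, $f_\varepsilon\to q$ in $C^2$ and $D^3f_\varepsilon=\varepsilon(D^3f(0)+o(1))$.

Suppose inductively that $(x_j,d_j)$ tends to the corresponding pair of a restarted CG run on $q$. Then $d_j$ is a descent direction for small $\varepsilon$, and the Wolfe steps are bounded by uniform convexity. Consequently $\bar\alpha_j$ tends to the exact step $\alpha^*$ for $q$, uniformly in the choice of $\alpha_j$. Since $\bar\alpha_j$ is the zero of the linear interpolant of $\varphi'$ at $0$ and $\alpha_j$,

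$$g_{j+1}^{\mathrm T}d_j=\tfrac{\varepsilon}{2}\big(T(d_j)+o(1)\big)\,\bar\alpha_j(\bar\alpha_j-\alpha_j). \tag{7}$$

Consecutive CG gradients are orthogonal, so $y_j^{\mathrm T}g_{j+1}$ has a positive limit. So does $y_j^{\mathrm T}s_j$. Thus $\omega_j\to0$, and the method restarts exactly when (7) is nonpositive. Otherwise $d_{j+1}$ tends to the next CG direction. There are finitely many schedules of total length $k$, so the lower limit of $\mathcal E_m$ is at least $E_m$.

Conversely, fix $0<\zeta<\min\{\sigma,1-2\rho\}$. For small $\varepsilon$, both steps $\alpha_j=(1\pm\zeta)\alpha^*$ satisfy (2), and they give opposite signs in (7). Hence every schedule is realized. □

## 3 Convergence analysis

We first describe a cycle as a reflection of the logarithmic weights. Let $N_{\ell,i}(w)$ be the numerator of (6) at $\lambda_i$, and measure the cancellation in it by

$$\chi_{\ell,i}(w)=\frac{|N_{\ell,i}(w)|}{\max\{w_S:|S|=\ell,\ i\notin S\}}.$$

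Order the entries of $u$ as $u_{(1)}\ge\dots\ge u_{(n)}$. We call $u_{(\ell+1)}$ the *pivot* of a cycle of length $\ell$.

**Lemma 3.1** *Let $w>0$, $1\le\ell<n$ and $u'=\log F_\ell(w)$. Then $\chi_{\ell,i}(w)=O(1)$ and*

$$u_i'=u_{(\ell+1)}-|u_i-u_{(\ell+1)}|+2\log\chi_{\ell,i}(w)+O(1). \tag{8}$$

*There is a constant $\Gamma$ such that $\log\chi_{\ell,i}(w)=O(1)$ for all $i$ whenever the pivot differs from every other entry by at least $\Gamma$. All constants depend only on the nodes.*

*Proof* The denominator of (6) is comparable to $w_{(1)}\cdots w_{(\ell)}$. The numerator $N_{\ell,i}$ contains each monomial $w_S$ with $i\notin S$, with a fixed nonzero coefficient. The largest of these monomials is $w_{(1)}\cdots w_{(\ell)}$ if $i$ has rank greater than $\ell$, and $w_{(1)}\cdots w_{(\ell+1)}/w_i$ otherwise. Thus $|p_\ell^w(\lambda_i)|$ is comparable to $\chi_{\ell,i}\min\{1,w_{(\ell+1)}/w_i\}$, which is (8).

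Under the separation hypothesis, every other monomial is at most $e^{-\Gamma}$ times the largest. For large $\Gamma$ this bounds $\chi_{\ell,i}$ from below. □

In particular, every cycle satisfies

$$\max u'\le u_{(\ell+1)}+O(1). \tag{9}$$

The following estimate controls the cancellation along all schedules at once.

**Lemma 3.2** *For almost every $w>0$ there is a number $b$ with the following property. For every schedule $W$ consisting of $j\ge0$ cycles of length less than $n$, the vector $F_Ww$ is positive and*

$$\chi_{\ell,i}(F_Ww)\ge e^{-b(j+1)}\qquad(1\le\ell<n,\ 1\le i\le n). \tag{10}$$

*Proof* We use the Brudnyi–Ganzburg inequality [4]. If $Z$ is a subset of positive measure of a convex body $Q\subset\mathbb R^n$, and $P$ is a polynomial of degree at most $n$, then

$$\sup_Q|P|\le(4n|Q|/|Z|)^n\sup_Z|P|.$$

On a cube $u^0+[0,1]^n$, write $w_i=e^{u_i^0}t_i$ with $t\in Q=[1,e]^n$. Divide $N_{\ell,i}$ by the value at $u^0$ of its largest monomial $w_S$. The resulting polynomial $P(t)$ has a coefficient bounded away from zero, so $\sup_Q|P|\ge c>0$ uniformly in $u^0$. Also $|P|\le e^n\chi_{\ell,i}$. Hence $\{\min_{\ell,i}\chi_{\ell,i}<\delta\}$ has measure at most $C\delta^{1/n}$ in every unit cube.

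Let $b$ be large and $\|u\|_\infty\le b$. Write $u^j$ for the logarithmic weights after $j$ cycles. As long as (10) holds along a schedule, the next weights are positive, and (8) gives

$$\|u^{j+1}\|_\infty\le3\|u^j\|_\infty+3b(j+1).$$

So $\|u^j\|_\infty\le6^jb$ up to and including the first failure of (10). A first failure after $j$ cycles therefore occurs in

$$Z_j=\Big\{\|u\|_\infty\le6^jb,\ \min_{\ell,i}\chi_{\ell,i}<e^{-b(j+1)}\Big\}.$$

There are at most $n^j$ schedules with $j$ cycles. By Lemma 2.1, the points of $[-b,b]^n$ for which some failure occurs have measure at most

$$C\sum_{j\ge0}(n2^n)^j(6^jb)^ne^{-b(j+1)/n}.$$

This tends to zero as $b\to\infty$. So the points that fail for every $b$ form a null set. □

**Theorem 3.1** *Suppose that Assumption (i) holds. For almost every $v$ there is $C=C(A,v)$ such that, for all $k\ge1$,*

$$E_m(k;v)\ge e^{-Ck^3}\quad\text{if }m<n,\qquad E_m(k;v)\ge e^{-Ck^2}\quad\text{if }m<n/2.$$

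*Proof* Take any admissible schedule of total length $k$. It has at most $k$ cycles, and by Lemmas 3.1 and 3.2 each of them satisfies

$$u_i'=u_{(\ell+1)}-|u_i-u_{(\ell+1)}|+O(k), \tag{11}$$

with a constant independent of the schedule. Put $M=\max u$ and $\Delta=\max u-\min u$. Then

$$\Delta'\le\Delta+O(k),\qquad M'=u_{(\ell+1)}+O(k)\ge M-\Delta-O(k).$$

So $\Delta=O(k^2)$ throughout, and the final value of $M$ is at least $-O(k^3)$. The first bound follows from (5).

For the second bound, sum (11) over $i$ and use $\ell\le m$:

$$\sum_iu_i'=\sum_iu_i-2\sum_{i\le\ell}(u_{(i)}-u_{(\ell+1)})+O(k)\ge\sum_iu_i-2m(M-M')-O(k).$$

Thus $\Psi=\sum_iu_i-2mM$ decreases by at most $O(k)$ per cycle, and its final value is at least $-O(k^2)$. Since $\Psi\le(n-2m)M$ and $n>2m$, the final value of $M$ is also at least $-O(k^2)$. □

## 4 Sharpness results

The construction has three stages, each lasting $O(k)$ iterations.

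1. Switching between lengths two and three steers the weights exponentially close to a prescribed vector.
2. Zeros of the CG polynomials then lie exponentially close to prescribed nodes, and repeated cycles reduce the relative weights of those nodes to $e^{-\Theta(k^2)}$.
3. If $m\ge n/2$, this separation can be used $\Theta(k)$ times.

The maps $F_\ell$ are unchanged when all nodes are translated. We specify nodes in $(-4,4)$ and take the eigenvalues of $A$ to be these numbers plus $4$. Weights are now indexed by their nodes.

Let $J=\{\pm1,\pm\sqrt{14}\}$, and put

$$\pi(\lambda)=(\lambda^2-1)(\lambda^2-14),\quad \tau(\lambda)=\frac{2\lambda^2-15}{13},\quad R(\lambda)=\frac{\lambda^2(15\lambda^2-197)(2\lambda^2-15)}{2366}.$$

On $J$ we have $\tau^2=R=1$. At $\lambda^2=10,\ 11,\ 11.5$, the values of $2366R$ are $-2350,\ -2464,\ -2254$. So we may fix $\mu_1,\mu_2>0$ with

$$10<\mu_1^2<11<\mu_2^2<11.5,\qquad R(\mu_1)=R(\mu_2)=-1.$$

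The numbers $\tau_i=\tau(\mu_i)$ satisfy $5/13<\tau_1<\tau_2<8/13$, and hence

$$\tau_2^2<\tau_1<\tau_2<1. \tag{12}$$

For $j\in\mathbb Z$, define $\nu_j>0$ by

$$\nu_j^2=\frac{14^{j+2}+1}{14^{j+1}+1}.$$

These squares increase strictly to $14$, with $\nu_{-1}^2=15/2$ and $\nu_0^2=197/15$. On $[\nu_0,\sqrt{14})$ we have $0\le R<1$ and $0<\tau<1$. Our nodes will be

$$J\cup\{\mu_1,\mu_2\}\cup H,\qquad H\subset[\nu_0,\sqrt{14}),\quad|H|=n-6. \tag{13}$$

We need a classical fact [9]. If $w$ is supported on exactly $\ell+1$ nodes, with monic node polynomial $\pi_0$, then orthogonality makes $wp_\ell^w\pi_0'$ constant on the support. Therefore

$$F_\ell(w)\propto\frac1{w(\pi_0')^2}\ \text{ on the support},\qquad F_\ell(F_\ell w)\propto w. \tag{14}$$

Call weights *normalized* if their sum over $J$ is one. Let $G$ and $B$ be the maps $F_2$ and $F_3\circ F_3$, each followed by normalization. Let $w^{[j]}$ be the normalized vector that is proportional to $\lambda^{2j}$ on $J$ and zero elsewhere. By symmetry, its polynomials of degrees one and three are $\lambda$ and $\lambda(\lambda^2-\nu_j^2)$. Since $(\pi')^2=676\lambda^2$ on $J$,

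$$F_1w^{[j]}\propto w^{[j+1]},\qquad F_3w^{[j]}\propto w^{[-j-1]},\qquad Bw^{[j]}=w^{[j]}. \tag{15}$$

At $w^{[0]}$ the polynomial of degree two is $13\tau/2$, so $Gw^{[0]}=w^{[0]}$. The product of the two cubics used by $B$ at $w^{[0]}$ is a multiple of $R$. All these maps are rational, and they are smooth near the indicated points.

**Lemma 4.1** *For the nodes (13) there are a nonempty open set $U$ of positive normalized weights and constants $\theta<1$, $N_1$, $C$ with the following property. From any point of $U$ one can perform infinitely many rounds, each consisting of $G$ followed by between $1$ and $N_1$ applications of $B$, so that*

$$\|w-w^{[0]}\|+\frac{w(\mu_1)}{w(\mu_2)}\le C\theta^r \tag{16}$$

*before and after each application in round $r$. If $\nu_0\notin H$, all weights after $r\ge1$ rounds are at least $e^{-O(r)}$, with a constant depending on the initial point.*

*Proof* Let $\langle\cdot\rangle$ denote the average over $J$, and write $w=(1+\xi)/4$ on $J$. Put

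$$\phi=\big((\mu_2-\lambda)\tau,\ \tau,\ 1/\lambda\big),\qquad X=\langle\xi\phi\rangle\in\mathbb R^3.$$

We have $\langle\phi\rangle=0$, and the functions $1,\tau,\lambda\tau,1/\lambda$ are independent on $J$. So $X$ is a system of coordinates for the normalized weights on $J$, vanishing at $w^{[0]}$.

We first linearize $G$ and $B$ at $w^{[0]}$. Sums over $\mu$ run over the nodes outside $J$. To first order, normalization only adds a constant to $\xi$, which does not affect $X$.

*The map $G$.* Write $p_2^w=\frac{13}2(\tau+\dot\tau)$ with $\deg\dot\tau\le1$. To first order, $\xi'=\xi+2\tau\dot\tau$, and orthogonality gives

$$\langle\xi\tau\psi\rangle+\langle\dot\tau\psi\rangle+\sum_\mu w(\mu)\tau(\mu)\psi(\mu)=0\qquad(\deg\psi\le1).$$

Take $\psi=\mu_2-\lambda$ and $\psi=1$, and note that $\langle\tau\dot\tau/\lambda\rangle=0$. To first order we obtain

$$X'=(-X_1,-X_2,X_3)-2\sum_\mu w(\mu)\tau(\mu)\,(\mu_2-\mu,\ 1,\ 0). \tag{17}$$

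*The map $B$.* Let $p=p_3^w$ and $h=\sum wp^2$, the sum being over all nodes. The inner product of $p$ with any monic cubic is $h$. Using the cubic $\pi(\cdot)/(\cdot-\lambda)$ for $\lambda\in J$ gives the exact identity

$$F_3(w)(\lambda)=\frac{h^2}{w(\lambda)\pi'(\lambda)^2}\left(1-\sum_\mu\frac{w(\mu)p(\mu)\pi(\mu)}{h(\mu-\lambda)}\right)^2.$$

Apply it again to $F_3(w)$, whose cubic and squared norm we denote by $\tilde p$ and $\tilde h$. At $w^{[0]}$ we have $\langle p\tilde p\rangle=h$, so $p\tilde p=hR$ and $\tilde h=h^2$. With $p$ and $h$ now evaluated at $w^{[0]}$, we find to first order

$$\xi'(\lambda)=\xi(\lambda)+\frac2h\sum_\mu\frac{w(\mu)p(\mu)\pi(\mu)(1-R(\mu))}{\mu-\lambda}.$$

Direct summation over $J$ gives

$$\pi(\mu)\Big\langle\frac{\phi}{\mu-\lambda}\Big\rangle=\frac{13}2\big(\mu(\mu_2-\mu),\ \mu,\ \tau(\mu)\big).$$

Hence, to first order,

$$X'=X+\frac{13}h\sum_\mu w(\mu)p(\mu)(1-R(\mu))\,\big(\mu(\mu_2-\mu),\ \mu,\ \tau(\mu)\big). \tag{18}$$

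*Rescaling.* Put $\eta_1=w(\mu_1)$, $\eta_2=w(\mu_2)$ and $\eta_3=\sum_{\nu\in H}w(\nu)$. Define

$$z=\Big(\frac{X_1}{\eta_1},\frac{X_2}{\eta_2},\frac{X_3}{\eta_2}\Big),\qquad \delta=\frac{\eta_1}{\eta_2}+\frac{\eta_2^2}{\eta_1}+\frac{\eta_3}{\eta_1}.$$

Then $\eta_2\le\delta^2$. If $z$ is bounded and $\delta$ is small, then $\|w-w^{[0]}\|=O(\eta_2)$. The remainders in (17) and (18) are therefore $O(\eta_2^2)=O(\delta\eta_1)$. A weight at $\mu\notin J$ is multiplied by $\tau(\mu)^2+O(\eta_2)$ under $G$, and by $R(\mu)^2+O(\eta_2)$ under $B$.

The weight $\eta_2$ does not occur in the first component of (17) or (18), and $R(\mu_i)^2=1$. Consequently, for bounded $N$, applying $G$ and then $B^N$ gives

$$z'=\Lambda z+\gamma+Na+O(\delta),\qquad\Lambda=\operatorname{diag}(-\tau_1^{-2},-\tau_2^{-2},\tau_2^{-2}), \tag{19}$$

with fixed vectors $\gamma$ and $a$. All three entries of $a$ are nonzero by (18), since $R(\mu_i)=-1$ implies $p(\mu_i)\ne0$.

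*Choice of $N$.* The diagonal entries of $\Lambda$ are distinct, so $a,\Lambda a,\Lambda^2a$ are independent. Under this condition the pole assignment theorem [15] allows the characteristic polynomial of $\Lambda+a\beta^{\mathrm T}$ to be prescribed by the choice of $\beta\in\mathbb R^3$. Make this matrix nilpotent, and choose a vector norm $|\cdot|$ in which it has norm at most $1/2$.

For an integer $\bar N$, put $\bar z=(I-\Lambda)^{-1}(\gamma+\bar Na)$, and in each round use

$$N=\bar N+\lfloor\beta^{\mathrm T}(z-\bar z)\rfloor.$$

On the ball $|z-\bar z|<4|a|$, the difference $N-\bar N$ is bounded independently of $\bar N$, and (19) gives

$$|z'-\bar z|\le\tfrac12|z-\bar z|+|a|+O(\delta).$$

Up to $O(\delta)$, the three summands of $\delta$ are multiplied in one round by at most

$$\tau_1^2/\tau_2^2,\qquad\tau_2^4/\tau_1^2,\qquad\tau_1^{-2}\max_{\nu\in H}R(\nu)^{2N}.$$

The first two factors are less than one by (12). Fix $\bar N$ so large that, throughout the ball, $N\ge1$ and the third factor is less than $1/2$.

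For sufficiently small $\delta_0$, the conditions $|z-\bar z|<4|a|$ and $\delta<\delta_0$ are then preserved, and $\delta'\le\theta\delta$ for some $\theta<1$. Let $U$ be the set of positive normalized weights satisfying these two conditions. It is open, and it contains points with $z=\bar z$, $\eta_1=\eta_2^{3/2}$, $\eta_3=\eta_2^2$ and $\eta_2$ small. This proves (16).

If $\nu_0\notin H$, then $\tau R$ vanishes at no node. For small $\delta_0$ all multipliers are then bounded away from zero, which proves the last assertion. □

Define the *depth* of a node by $D(\lambda)=\max u-u(\lambda)$. It does not depend on normalization.

**Lemma 4.2** *Let $H=\{\nu_1,\dots,\nu_{n-6}\}$. For almost every initial vector in $U$ there is $C_1\ge1$ with the following property. For every large integer $K$ and all $L_1,\dots,L_{n-6}\in[0,2K^2]$, some schedule of at most $C_1K$ cycles, each of length at most three, produces*

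$$D\le C_1\ \text{on }J,\qquad D(\mu_2)\ge K,\qquad D(\mu_2)+K\le D(\mu_1)\le C_1K,$$

$$|D(\nu_j)-L_j|\le C_1K\qquad(1\le j\le n-6).$$

*Proof* Take an initial vector to which Lemma 3.2 applies. First perform $r_0K$ rounds of Lemma 4.1, where the integer $r_0$ is fixed below. Then carry out stages $j=1,\dots,n-6$. In stage $j$, apply $F_1$ once and normalize. After that, apply $B$ as long as $w(\nu_j)>e^{-L_j}$, but at most $K$ times.

By (15), the same operations started at $w^{[0]}$ would stay at $w^{[j]}$ during stage $j$. There are at most $n(K+1)$ operations, and they are Lipschitz near these finitely many points. Thus, inductively, during stage $j$,

$$\|w-w^{[j]}\|\le C\theta^{r_0K}e^{C_2K}\le e^{-2K}.$$

Here $C_2$ does not depend on $r_0$, and the last inequality holds once $r_0$ is large.

In stage $j$, the map $B$ multiplies the weight at $\lambda\notin J$ by $(P_j(\lambda)+O(e^{-2K}))^2$, where $P_j$ is a nonzero multiple of

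$$\lambda^2(\lambda^2-\nu_j^2)(\lambda^2-\nu_{-j-1}^2).$$

Since $\nu_{-j-1}^2<15/2$, the only such node at which $P_j$ vanishes is $\nu_j$. For large $K$, each application multiplies $w(\nu_j)$ by at most $e^{-2K}$. So the level $e^{-L_j}$ is reached within $K$ applications. Every other change of a logarithmic weight in these stages is $O(1)$ per operation, with a constant independent of $r_0$.

We next bound the overshoot. At the start of stage $j$ we have $-\log w(\nu_j)=O(K)$, by Lemma 4.1. In each cycle of length three, the four largest weights are those on $J$, and they are comparable. Only $O(K)$ cycles are used in all. So (8) and (10) show that one application of $B$ lowers $\log w(\nu_j)$ by at most $O(K)$. Therefore $-\log w(\nu_j)=L_j+O(K)$ at the end of stage $j$, and also at the end of the last stage.

Finally, (16) and the bounds on the multipliers give $w(\mu_2)\le e^{-2K}$ and $w(\mu_1)/w(\mu_2)\le e^{-2K}$, provided $r_0$ is large enough. Also $w(\mu_1)\ge e^{-O(K)}$. Since $D=-\log w+O(1)$ for the final normalized weights, all the assertions follow. □

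**Theorem 4.1** *For each $n\ge8$ there are a matrix $A$ satisfying Assumption (i) and a nonempty open cone in $\mathbb R^n$ such that (4) holds as $k\to\infty$, for almost every $v$ in the cone and every $m$ with $7\le m<n$.*

*Proof* Use the nodes of Lemma 4.2, and the cone of points whose normalized gradient weights lie in $U$. Theorem 3.1 gives the upper bounds on $-\log E_m$. Since $E_m(k;v)$ is nonincreasing in $k$, by (5) it suffices to lower the unnormalized quantity $\max u$ by $\Omega(K^2)$, respectively $\Omega(K^3)$, in $O(K)$ iterations. By (9), the preparatory cycles raise it by at most $O(K)$.

*The exponent two.* Apply Lemma 4.2 with every $L_j=K^2$. All but six nodes then have depth at least $K^2-C_1K$. By (9), one cycle of length six lowers $\max u$ by at least $K^2-O(K)$.

*The exponent three.* Suppose that $n\le2m$. Divide the nodes into

$$S_1=J\cup\{\mu_1,\mu_2,\nu_1,\dots,\nu_{m-6}\},\qquad S_2=\{\nu_{m-5},\dots,\nu_{n-6}\}.$$

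Their sizes are $m$ and $n-m\le m$. Apply Lemma 4.2 with $L_j=5jC_1K$ for $\nu_j\in S_1$, and $L_j=K^2+5jC_1K$ for $\nu_j\in S_2$.

Perform one cycle of length four. Its pivot is $u(\mu_2)$, which is separated from all other entries by at least $K-O(1)$. By Lemma 3.1, the new depths are $|D(\lambda)-D(\mu_2)|+O(1)$. Thus $\mu_2$ has the largest weight, and the nodes of $J\cup\{\mu_1\}$ have depths between $K-O(1)$ and $C_1K+O(1)$. The depths of the $\nu_j$, and their successive differences, are at least $3C_1K-O(1)$.

Since $m\ge7$, the group $S_1$ contains at least one $\nu_j$. For large $K$, the logarithmic weights therefore have these properties:

(a) Each group has diameter $O(K)$.

(b) In each group, the largest entry and the smallest entry are each at least $K/2$ away from every other entry of that group.

(c) The maxima of the two groups differ by at least $K^2-O(K)$.

Now use the lengths $m,\ n-m,\ m,\ n-m,\dots$, so that each length is the size of the group currently on top. The pivot is the maximum of the lower group, and it is separated from all other entries by at least $\Gamma$. By Lemma 3.1, up to errors $O(1)$, the lower group stays in place and the upper group is reflected through the pivot. By (a) and (c), the groups exchange positions.

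A reflection interchanges the largest and smallest entries of a group and preserves distances within it. So in one cycle the diameters in (a) and the gaps in (b) change by $O(1)$, while the difference in (c) changes by $O(K)$. For a small constant $c>0$, induction shows that during $\lfloor cK\rfloor$ cycles the diameters remain $O(K)$, the gaps remain at least $K/4\ge\Gamma$, and the difference remains at least $K^2/2$. Each of these cycles lowers $\max u$ by at least $K^2/2-O(1)$. The total decrease is $\Omega(K^3)$. □

The schedules in Theorem 4.1 depend on $k$. For $m=n-1$ this dependence can be removed.

**Theorem 4.2** *For each $n\ge7$ there are a matrix $A$ satisfying Assumption (i) and a nonempty open cone with the following property. For almost every $v$ in the cone, one infinite schedule with lengths in $\{2,3,n-1\}$ gives $q(x_k)=\exp(-\Theta(k^3))$ as $k\to\infty$.*

*Proof* Take $H=\{\nu_0,\dots,\nu_{n-7}\}$ and perform the rounds of Lemma 4.1. For almost every initial point all weights remain positive. After each round, insert two cycles of length $n-1$. By (14) they leave the normalized weights unchanged, so they do not disturb the later rounds.

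Since $R(\nu_0)=0$ and every round contains an application of $B$, round $r$ multiplies the normalized weight of $\nu_0$ by $O(\theta^r)$. After $r$ rounds its depth is therefore $\Omega(r^2)$. The first inserted cycle has pivot $\min u$, so by (9) it lowers $\max u$ by $\Omega(r^2)$. No cycle raises $\max u$ by more than $O(1)$.

Hence $r$ rounds and their insertions take $O(r)$ iterations and lower $\log q$ by $\Omega(r^3)$. Monotonicity of $q(x_k)$ extends this to all large $k$. Theorem 3.1 gives the opposite bound. □

## 5 Conclusions

On a quadratic with distinct eigenvalues, and from almost every starting point, restarted CG with cycles of length at most $m<n$ gains at most $O(k^3)$ digits in $k$ iterations. If $m<n/2$, it gains at most $O(k^2)$ digits. The examples show that neither exponent can be lowered for $7\le m<n$. By Theorem 2.1, under Assumption (ii) the same statements hold for the best local $k$-step contraction of NACG over all Wolfe steps that keep its blocks to length $m$. There the starting point tends to the minimizer with $k$ fixed.

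These are results in exact arithmetic. The constants depend on the matrix and the starting point, and the fast schedules use spectral information, so they are not proposed as practical rules. We have not determined the best exponents for $2\le m\le6$, or whether the bounds of Theorem 3.1 are attained for generic spectra.
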